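# A Sharp Threshold for Interactions in the Estimation of Functional Gradients

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Functional gradients can be estimated at polynomial rates when the regression is additive in the principal component scores of the predictor. We determine how far additivity can be relaxed before these rates are lost. Trajectories are fully observed, scores are independent with regular unknown densities, and eigenvalues are regularly spaced and of order $j^{-a}$, $a>1$. The eigenfunctions are unknown, and the gradient is estimated at a trajectory with bounded standardized scores. The derivative along the $j$th eigenfunction is at most $j^{-b}$, $b>1/2$, and a mixed derivative that involves $i$ further scores may exceed the product of the main effect bounds by a factor $B^i(i!)^\nu$. With $\rho=b+a/2$, the threshold is $\nu=\rho$. Below it, interactions of all orders leave the minimax rate of the additive model unchanged, without even a logarithmic factor. Above it, the logarithm of the minimax risk is of order $-(\log n)^{(\rho-1)/(\nu-1)}$, so that no polynomial rate is possible. The upper bounds are attained by signed combinations of one-dimensional smoothers. A single directional derivative is less tolerant: for a known predictor law and $\nu<\rho$, it retains the rate $n^{-2/7}$ under interactions if and only if $\rho>5/3$.

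*Some key words:* Additive model; Curse of dimensionality; Functional derivative; Gevrey class; Interaction; Minimax lower bound; Principal component.

## 1. INTRODUCTION

When a scalar response $Y$ depends on a random trajectory $X$, the gradient of $\Gamma(x)=E(Y\mid X=x)$ describes the change of shape to which the response is most sensitive. In studies of fertility, for example, it indicates which changes in early reproduction go with greater lifetime reproduction. Gradients can be estimated consistently without a structural model (Hall et al., 2009), but unrestricted functional regression typically admits no polynomial rate (Mas, 2012).

Müller & Yao (2010) addressed this difficulty with the functional additive model (Müller & Yao, 2008; see also Zhu et al., 2014). They differentiate one-dimensional regressions of $Y$ on the principal component scores. For independent scores, their Theorem 1 gives the rate $n^{-2/7}$ for each directional derivative, and consistency for the whole gradient. The one-dimensional rate cannot be improved (Stone, 1980), so the room for improvement lies in the model. Additivity is a strong requirement. It excludes the cross-products of functional quadratic regression (Yao & Müller, 2010), and it is destroyed by a nonlinear link.

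We ask how much interaction the gradient can tolerate. For regression functions, interactions cost powers of $\log n$ even in fixed dimension (Lin, 2000). Infinitely many variables have been treated in white noise by Ingster & Stepanova (2009), and score-based regression with interactions has recently been studied by Jiao & McKeague (2026). There are indications that derivatives behave better. Logarithmic factors disappear from sparse grid approximation in energy norms (Bungartz & Griebel, 2004; Dũng & Griebel, 2016). In fixed dimension, and with observations on derivatives, Dai & Chien (2017) obtained a rate for partial derivatives that does not depend on the interaction order. In the last three works the coordinates are given, and derivatives are taken in finitely many of them.

A functional gradient has infinitely many coordinates. Each interacts with all the others, and all must be estimated. For fully observed trajectories with independent regular scores and regularly spaced, polynomially decaying eigenvalues, we show that interactions of all orders are nevertheless free, up to a sharp threshold in their growth with the order. Beyond the threshold, polynomial convergence fails altogether, and we determine the order of the logarithm of the risk. To our knowledge, neither the equivalence with the additive model nor this description of its failure has been obtained before.

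## 2. FUNCTIONAL DERIVATIVES UNDER INTERACTIONS

### 2.1. Preliminary considerations

We observe $n$ independent copies of $(X,Y)$, where $X\in L^2(\mathcal T)$, $Y=\Gamma(X)+\varepsilon$, and $\varepsilon\sim N(0,1)$ is independent of $X$. The upper bounds use only $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le1$. The covariance operator $G$ of $X$ has eigenfunctions $\phi_j$ and eigenvalues $\lambda_j\asymp j^{-a}$, with $a>1$. Fix the trajectory $x$ at which the gradient is required, and introduce coordinates centered at $x$,

$$
Z_j=j^{a/2}\langle X-x,\phi_j\rangle,\qquad F(z)=\Gamma\Big(x+\sum_j j^{-a/2}z_j\phi_j\Big).
$$

Writing $\partial_k=\partial/\partial z_k$, the gradient is

$$
\gamma=\sum_k k^{a/2}\theta_k\phi_k,\qquad \theta_k=\partial_kF(0),
$$

and the derivative in direction $y$ is $\Gamma_x^{(1)}(y)=\langle\gamma,y\rangle$. Thus $\|\hat\gamma-\gamma\|$ is the operator norm error used by Müller & Yao (2010).

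The law $P$ of $X$ belongs to a class $\mathcal P$, defined by (A1) and (A2) in the Appendix. These require regular eigenvalue spacings and independent subexponential $Z_j$, whose densities are Lipschitz and bounded below near zero. For Gaussian $X$, the conditions on the $Z_j$ hold whenever $x$ has bounded standardized scores. This covers the mean function and every finite combination of eigenfunctions added to it.

### 2.2. A scale of nonadditive models

Let $b>1/2$, $\rho=b+a/2$ and $w_j=j^{-\rho}$; note that $\rho>1$. For a finite set $u$, put $w_u=\prod_{j\in u}w_j$ and $\partial_u=\prod_{j\in u}\partial_j$. For $\nu\ge0$ and $B\ge0$, let $\mathcal F(\nu,B)$ consist of the continuous functionals with $|\Gamma(x)|\le1$ such that the following derivatives exist, are continuous on $L^2(\mathcal T)$, and satisfy

$$
\sup_z|\partial_k^{\,r}\partial_uF(z)|\le B^{|u|}(|u|!)^{\nu}\,w_k\,w_u\qquad(r=1,2,3;\ k\notin u). \tag{1}
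$$

The case $u=\emptyset$ bounds the derivative along $\phi_k$ by $k^{-b}$, so $\gamma$ is square integrable. Bounds of this product and order dependent form come from high-dimensional integration (Kuo et al., 2012), where conditions of the type $\nu<\rho$ appear as sufficient conditions for dimension-free rates (Chernov & Lê, 2024).

For $B=0$ all mixed derivatives vanish, and we obtain the additive model $\mathcal F_0$, with three derivatives per component. For $B>0$, every finite set of scores may interact. Define

$$
R_n(\nu,B)=\inf_{\hat\gamma}\ \sup_{P\in\mathcal P}\ \sup_{\Gamma\in\mathcal F(\nu,B)}E\|\hat\gamma-\gamma\|^2 .
$$

The benchmark is

$$
r_n=\begin{cases}n^{-4/7},&6b>4a+7,\\ n^{-4/7}\log n,&6b=4a+7,\\ n^{-(2b-1)/(a+2b)},&6b<4a+7.\end{cases}
$$

A routine argument shows that $r_n$ is a lower bound in the additive model, even when $P$ is known. It combines the one-dimensional rate of Stone (1980) with the rate for the slope in functional linear regression (Hall & Horowitz, 2007).

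## 3. ESTIMATION AND ASYMPTOTICS

Let $\hat\phi_j$ be the eigenfunctions of the sample covariance $\hat G$ of the first $\lfloor n/2\rfloor$ trajectories. For the remaining subjects, compute $\hat Z_j=j^{a/2}\langle X-x,\hat\phi_j\rangle$. We apply a local quadratic smoother within strata of these subjects, and combine the results by mixed differences, as in Smolyak (1963) and Griebel et al. (1992).

There are two tuning parameters, an integer $N\ge0$ and an order $m\le\infty$. Set $\eta_j=(j/N)^\rho$ for $j\le N$ and $\eta_j=1$ for $j>N$. For $l=0,1,\dots$ define windows

$$
I_j(l)=[-2^{-l}\eta_j,\ 2^{-l}\eta_j],\quad\text{except that }I_j(0)=\mathbb R\text{ for }j>N .
$$

Fix $k$. A level vector $\ell=(\ell_j)$ has nonnegative integer entries, finitely many of them positive, and we write $u=u(\ell)=\{j\ne k:\ell_j>0\}$. Take the subjects with $|\hat Z_k|\le2^{-\ell_k}$ and $\hat Z_j\in I_j(\ell_j)$ for all $j\ne k$, and fit a quadratic in $\hat Z_k$ to their responses by least squares. Let $\hat S_k(\ell)$ be the linear coefficient, truncated to $[-C_0,C_0]$ for a large constant $C_0$. Put $\hat S_k(\ell)=0$ if $\ell_k=0$ or the fit is not unique. For $\ell_k\ge1$, form

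$$
\hat D_k(\ell)=\sum_{e\subseteq u\cup\{k\}}(-1)^{|e|}\hat S_k(\ell-1_e), \tag{2}
$$

where $1_e$ is the indicator vector of $e$. The nominal signal and noise of this difference are

$$
\beta_k(\ell)=B^{|u|}(|u|!)^\nu w_k4^{-\ell_k}\prod_{j\in u}w_j\eta_j2^{-\ell_j},\qquad
\sigma_k(\ell)=n^{-1/2}2^{3\ell_k/2}\prod_{j\in u}2^{\ell_j/2}.
$$

We retain the differences in $\Lambda_k=\{\ell:\ell_k\ge1,\ |u|<m,\ \beta_k(\ell)\ge\sigma_k(\ell)\}$ and set

$$
\hat\theta_k=\sum_{\ell\in\Lambda_k}\hat D_k(\ell),\qquad \hat\gamma=\sum_kk^{a/2}\hat\theta_k\hat\phi_k . \tag{3}
$$

Finally, $\hat\gamma$ is projected on the centered ball of radius $(\sum_kk^{-2b})^{1/2}$. For $B=N=0$, the sum defining $\hat\theta_k$ telescopes, and (3) is a split-sample version of the estimator of Müller & Yao (2010).

**THEOREM 1.** *Let $a>1$, $b>1/2$ and $\rho=b+a/2$. Under (A1) and (A2) in the Appendix, there is $B_0>0$ such that the following hold.*

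*(i) If $\nu<\rho$, or if $\nu=\rho$ and $B\le B_0$, then $R_n(\nu,B)\asymp r_n$, as in the additive model.*

*(ii) If $\nu=\rho$ and $B>B_0$, then for all large $n$, with $c,C>0$ not depending on $B$,*

$$
n^{-CB^{-1/(\rho-1)}}\le R_n(\rho,B)\le n^{-cB^{-1/(\rho-1)}} .
$$

*(iii) If $\nu>\rho$ and $B>0$, then*

$$
-\log R_n(\nu,B)\asymp(\log n)^{(\rho-1)/(\nu-1)} .
$$

*The lower bounds hold for each fixed, known $P\in\mathcal P$. The upper bounds are attained by (3), with $N=0$ and $m=\infty$ in (i), and otherwise with*

$$
N=\lfloor c_1\log n\rfloor,\qquad m=\big\lfloor(c_2N^{\rho-1}/B)^{1/(\nu-1)}\big\rfloor, \tag{4}
$$

*for sufficiently small constants $c_1,c_2>0$.*

In case (i), knowing the eigenfunctions, the score densities and that the model is additive improves the risk by at most a constant factor. When also $6b<4a+7$, the gradient of a functional with interactions of all orders is estimated at the rate of a linear slope function.

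The threshold can be understood as follows. A sample of size $n$ allows about $N\asymp\log n$ scores to be localized simultaneously. After this localization, the interactions of order $i$ contribute about $(Bi^{\nu-1}N^{1-\rho})^i$. These terms decrease only until $i$ is of the order $m$ in (4), which leaves an error of about $e^{-m}$. This is polynomially small exactly when $\nu\le\rho$.

The tuning uses the constants of the class, and we do not treat adaptation. Unlike Müller & Yao (2010), we assume fully observed trajectories for the upper bounds. The lower bounds apply also to discrete measurements with independent noise.

## 4. SINGLE DIRECTIONS AND RANDOM TRAJECTORIES

Theorem 1 concerns the whole gradient. The rate for an individual direction has a different threshold.

**THEOREM 2.** *Under (A1) and (A2), let $P$ be known, $k$ fixed, $\nu<\rho$ and $B>0$. The minimax mean squared error for $\Gamma_x^{(1)}(\phi_k)$ over $\mathcal F(\nu,B)$ is of order $n^{-4/7}$ if $\rho>5/3$. It is at least $cn^{-4/7}(\log n)^{10/7}$ if $\rho=5/3$, and at least $cn^{-2(\rho-1)/(2\rho-1)}$ if $\rho<5/3$. The lower bounds use only pairwise interactions.*

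For $\rho\le5/3$, interactions therefore make every fixed directional derivative harder to estimate, while the rate for the gradient is unchanged. The risk of the gradient is then dominated by high-order directions, whose signal is close to the noise level. For unknown $P$, our proof of Theorem 1 gives the squared error $n^{-4/7}$ in a fixed direction, up to the sign of $\phi_k$, when $\rho>7/3$. We do not settle the range $5/3<\rho\le7/3$ for unknown $P$.

The failure above the threshold is not caused by the choice of $x$.

**THEOREM 3.** *Under (A1) and (A2), let $P$ be known, $\nu>\rho$ and $B>0$, and let $X'$ be a new trajectory with law $P$. For large $n$, every estimator $\hat\gamma(\cdot)$ of the gradient field satisfies*

$$
\sup_{\Gamma\in\mathcal F(\nu,B)}E\|\hat\gamma(X')-\nabla\Gamma(X')\|^2\ge\exp\{-C(\log n)^{(\rho+1)/(\nu+1)}\}.
$$

We make no claim that this last exponent is sharp.

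## 5. APPLICATION TO MODELS WITH A LINK FUNCTION

Consider $\Gamma=g\circ\Omega$ with $\Omega\in\mathcal F_0$. For $L\ge1$, call $g$ a Gevrey link of order $\nu$ if $|g(0)|\le L$ and $\sup_t|g^{(i)}(t)|\le L^{i+1}(i!)^\nu$ for all $i\ge1$. For $\nu>1$ and suitable $L$, an example is

$$
g_\nu(t)=\exp\{-t^{-1/(\nu-1)}\}\,1(t>0).
$$

**COROLLARY 1.** *Assume (A1) and (A2). If $\nu<\rho$, the gradient of $g\circ\Omega$ at $x$ can be estimated with risk $O(r_n)$, uniformly over $P\in\mathcal P$, $\Omega\in\mathcal F_0$ and unknown Gevrey links of order $\nu$ with constant $L$. If $\nu>\rho$, then for the single known link $g_\nu$ the logarithm of the minimax risk is of order $-(\log n)^{(\rho-1)/(\nu-1)}$.*

The logistic link has order $\nu=1$. Since $\rho>1$, it lies below the threshold for all $a>1$ and $b>1/2$. On the other hand, an infinitely differentiable link can destroy polynomial convergence even when it is known.

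## APPENDIX

### A1. Notation and assumptions

For a fixed $M\ge1$, the class $\mathcal P$, assumed nonempty, consists of the laws that satisfy the following. Here $\|\cdot\|_s$ is the $L^s$ norm of a random variable.

**(A1)** The $\phi_j$ are complete, $M^{-1}j^{-a}\le\lambda_j\le Mj^{-a}$, and $\lambda_j-\lambda_{j+1}\ge M^{-1}j^{-a-1}$ for all $j$.

**(A2)** The $Z_j$ are independent, and $\|Z_j\|_s\le Ms$ for all $s\ge1$. The density $p_j$ of $Z_j$ is Lipschitz on $\mathbb R$ with constant $M$, and $p_j\ge M^{-1}$ on $[-1,1]$.

It follows that $p_j\le M^{1/2}$. By (1) and continuity,

$$
|F(z)-F(z')|\le\sum_jw_j|z_j-z_j'|. \tag{5}
$$

Throughout, $n$ is large. Constants $c,C$ depend only on $a,b,M$, unless stated otherwise.

Put $c_{jl}=\langle\hat\phi_j,\phi_l\rangle$. We choose signs so that $c_{jj}\ge0$, which does not affect $\hat\gamma$. With $A_{jl}=(j/l)^{a/2}c_{jl}$ we have $\hat Z_j=\sum_lA_{jl}Z_l$. Let $\alpha_j=\sum_l|A_{jl}-\delta_{jl}|$, and for $l\ne j$ define

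$$
t_{jl}=\frac{\lambda_l}{|\lambda_j-\lambda_l|},\qquad \pi_{jl}=\frac{(\lambda_j\lambda_l)^{1/2}}{|\lambda_j-\lambda_l|}.
$$

By (A1), $|\lambda_j-\lambda_l|\ge c(j\wedge l)^{-a-1}\min(|j-l|,j\wedge l)$. Hence

$$
t_{jl}\le C\Big(\frac{j\wedge l}{l}\Big)^{a}\Big(1+\frac{j\wedge l}{|j-l|}\Big),\qquad
\pi_{jl}\le C\Big(\frac{j\wedge l}{j\vee l}\Big)^{a/2}\Big(1+\frac{j\wedge l}{|j-l|}\Big).
$$

In particular $t_{jl}\le Cl$. Summing over $l\ne j$,

$$
\sum t_{jl}\le Cj\log2j,\quad \sum w_lt_{jl}\le C,\quad \sum\pi_{jl}^2\le Cj^2,\quad \sum\min(|j-l|,j)\,\pi_{jl}^2\le Cj^2\log 2j. \tag{6}
$$

The second bound uses Hölder's inequality for $\sum_l l^{1-\rho}/|j-l|$. Finally, let $\epsilon=(1-1/\rho)/8$ and $J=n^{1/2-2\epsilon}$. The exponent of $J$ exceeds $1/(2\rho)$.

### A2. Auxiliary results

The first lemma follows the relative perturbation approach of Jirak & Wahl (2023).

**LEMMA 1.** *There is an event $\mathcal E$, determined by the first half of the sample, with $\mathrm{pr}(\mathcal E^c)\le C/n$, on which $\alpha_j\le n^{-\epsilon}$ for all $j\le J$. For $j\le J$, $l\ne j$ and $s\ge2$,*

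$$
\|c_{jl}1_{\mathcal E}\|_s\le\frac{C_s\pi_{jl}}{n^{1/2}},\quad \|A_{jl}1_{\mathcal E}\|_s\le\frac{C_st_{jl}}{n^{1/2}},\quad \|(1-c_{jj})1_{\mathcal E}\|_s\le\frac{C_sj}{n^{1/2}},\quad \|\alpha_j1_{\mathcal E}\|_s\le\frac{C_sj\log 2j}{n^{1/2}}.
$$

*Proof.* Fix $j$. Put $d_l=|\lambda_l-\lambda_j|$ for $l\ne j$, $d_j=M^{-1}j^{-a-1}\le\min_{l\ne j}d_l$, and $t_l=\lambda_l/d_l$. Then $t_j\asymp j$ and $\sum_lt_l\le Ct_j\log2j$. Define the matrix

$$
\Delta_{il}=\langle\phi_i,(\hat G-G)\phi_l\rangle/(d_id_l)^{1/2},
$$

and let $\delta$ be its Hilbert–Schmidt norm. The usual moment bound for sample covariances gives $\|\Delta_{il}\|_s\le C_s(t_it_l/n)^{1/2}$, so $\|\delta\|_s\le C_sn^{-1/2}j\log2j$. By Markov's inequality with large $s$, outside an event of probability $C/n$ we have $\delta\le1/\log n\le1/4$ for all $j\le J$. We work on this good event.

For every $f$ we have $|\langle f,(\hat G-G)f\rangle|\le\delta\sum_ld_l\langle f,\phi_l\rangle^2$. The min–max principle, applied on the spans of $\{\phi_l:l\le j\}$ and $\{\phi_l:l\ge j\}$, gives $|\hat\lambda_j-\lambda_j|\le\delta d_j$. Thus $|\hat\lambda_j-\lambda_l|\ge3d_l/4$ for $l\ne j$.

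With $y_l=d_l^{1/2}c_{jl}$, the eigenequation reads $(\hat\lambda_j-\lambda_l)c_{jl}=d_l^{1/2}(\Delta y)_l$. Hence $|y_l|\le\frac43|(\Delta y)_l|$ for $l\ne j$. Summing squares gives $(\sum_{l\ne j}y_l^2)^{1/2}\le2\delta d_j^{1/2}$, and substituting back,

$$
|y_l|\le\tfrac43d_j^{1/2}\Big\{|\Delta_{lj}|+2\delta\Big(\sum_i\Delta_{li}^2\Big)^{1/2}\Big\}.
$$

Since $\delta\le1/\log n$, the expression in braces, restricted to the good event, has $L^s$ norm at most $C_s(t_lt_j/n)^{1/2}$. This proves the first bound. The others follow from (6) and $1-c_{jj}\le(\sum_{l\ne j}c_{jl}^2)^{1/2}$. Another application of Markov's inequality allows us to add the requirement $\max_{j\le J}\alpha_j\le n^{-\epsilon}$. □

We next define the population versions of the smoothers. For a univariate function $f$, let $P_{j,l}f=E\{f(Z_j)\mid Z_j\in I_j(l)\}$. For $l\ge1$, let $Q_lf$ be the linear coefficient of the least squares quadratic for $f$ on $[-2^{-l},2^{-l}]$, with weight $p_k$, and put $Q_0=0$. Letting each operator act on its own coordinate, set

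$$
S_k(\ell)=Q_{\ell_k}\prod_{j\ne k}P_{j,\ell_j}F,
$$

and define $D_k(\ell)$ from $S_k$ as in (2). The operator $Q_l$ annihilates constants, and $|Q_lf|\le C2^l\sup_{|t|\le2^{-l}}|f(t)|$. So (5) gives $|S_k(\ell)|\le C$, and we take $C_0$ to be at least this constant.

The next lemma is the main step. The error in $\hat Z_j$ can be of order $jn^{-1/2}$, but its effect on a stratified smoother does not grow with $j$.

**LEMMA 2.** *Let $\ell_k\ge1$, $h=2^{-\ell_k}$, $v=\{k\}\cup\{j\ne k:I_j(\ell_j)\ne\mathbb R\}$ and $d=|v|$. Let $\mathcal B\subseteq[-1,1]^v$ be the box defining the stratum, with volume $|\mathcal B|$. There is $c_0>0$ such that, if $\max v\le J$ and $d\le c_0\log n$, then*

$$
\|\{\hat S_k(\ell)-S_k(\ell)\}1_{\mathcal E}\|_2\le C^dh^{-1}(n|\mathcal B|)^{-1/2}.
$$

*Proof.* Condition on the first half of the sample, and suppose $\mathcal E$ holds. Restrict $A$ and the identity array $I$ to their rows in $v$, and let $|\cdot|_1$ denote the sum of the absolute entries of an array. Call an array $A'$ admissible if $|A'-I|_1\le dn^{-\epsilon}$. Then $A$ is admissible. The square block $A'_{vv}$ of an admissible array has an inverse with $\ell^1$ operator norm at most 2.

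*Step 1: densities.* For $y\in\mathcal B$, let $T_{A'}$ be the sequence obtained from $Z$ by replacing $Z_v$ with the solution of $A'Z=y$. It is a function of $y$ and $(Z_l)_{l\notin v}$. Given $(Z_l)_{l\notin v}$, the vector $A'Z$ has density

$$
p^*_{A'}(y)=|\det A'_{vv}|^{-1}\prod_{j\in v}p_j(T_{A',j})\le C^d .
$$

For admissible $A',A''$ we have $A'_{vv}(T_{A'}-T_{A''})_v=(A''-A')T_{A''}$. Taking first $A''=I$ shows that all coordinates of $T_{A'}$ are bounded in $L^2$. The identity then gives $\sum_{j\in v}\|T_{A',j}-T_{A'',j}\|_2\le C|A'-A''|_1$ in general. Since the $p_j$ are bounded and Lipschitz, the unconditional densities $p_{A'}=Ep^*_{A'}$ satisfy

$$
\sup_{\mathcal B}|p_{A'}-p_{A''}|\le C^d|A'-A''|_1 . \tag{7}
$$

As $p_I\ge M^{-d}$ on $\mathcal B$, a small $c_0$ ensures $C^{-d}\le p_{A'}\le C^d$ on $\mathcal B$ for all admissible $A'$.

*Step 2: regression functions.* Put $H_A(y)=E(Y\mid AZ=y)$ and $H_I(y)=EF(T_I)$. Then

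$$
p_A(H_A-H_I)=E[\{F(T_A)-F(T_I)\}p_A^*]+\mathrm{cov}\{F(T_I),p_A^*\}.
$$

For $j\in v$, we have $(T_A-T_I)_j=\{(I-A)T_A\}_j$, which has $L^2$ norm at most $C\alpha_j$. By (5), the first term is at most $C^d\sum_{j\in v}w_j\alpha_j$ in absolute value.

As functions of $Z_l$, $l\notin v$, the two variables in the covariance have Lipschitz constants $w_l$ and $C^d\sum_{j\in v}|A_{jl}|$. Expand both in martingale differences with respect to the independent $Z_l$. The $l$th difference has $L^2$ norm at most the Lipschitz constant times the standard deviation of $Z_l$. Therefore

$$
\sup_{\mathcal B}|H_A-H_I|\le C^d\sum_{j\in v}\Big(w_j\alpha_j+\sum_{l\ne j}w_l|A_{jl}|\Big). \tag{8}
$$

By Lemma 1, (6) and $\rho>1$, the right side times $1_{\mathcal E}$ has $L^2$ norm at most $C^dn^{-1/2}$ over the first half of the sample. The same representation and (5) give $E(Y^2\mid AZ=y)\le C^d$.

*Step 3: the design within the stratum.* Let $\mathcal L(p,H)$ be the linear coefficient in the $L^2(\mathcal B,p)$ projection of $H$ on quadratics in $y_k$. Then $S_k(\ell)=\mathcal L(p_I,H_I)$. For the densities of Step 1, the Gram matrix of $(1,y_k/h,y_k^2/h^2)$ with weight $p/|\mathcal B|$ has eigenvalues in $[C^{-d},C^d]$. Hence, with suprema over $\mathcal B$,

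$$
|\mathcal L(p,H)|\le C^dh^{-1}\sup|H|,\qquad
|\mathcal L(p,H)-\mathcal L(p',H)|\le C^dh^{-1}\sup|H|\,\sup|p-p'| . \tag{9}
$$

Changing the coordinates from zero one at a time, in increasing order, write $H_I=H_I(0)+\sum_{j\in v}H^j$. Here $|H^j|\le w_j$, and $H^j$ depends only on the $y_i$ with $i\le j$.

Construct $A^j$ from $A$ as follows. Replace the rows $i\le j$ by those of $I$, and in the remaining rows set to zero the columns $l\in v$ with $l\le j$. This array is admissible. The coordinates $i\le j$ of $A^jZ$ are the true scores, and they are independent of the other coordinates, also after restriction to $\mathcal B$. It follows that

$$
\mathcal L(p_{A^j},H^j)=\mathcal L(p_I,H^j).
$$

Indeed, if $k\le j$, both sides depend only on the law of these true scores. If $k>j$, both sides vanish.

Lemma 1 and $t_{il}\le Cl$ give $\||A-A^j|_1\,1_{\mathcal E}\|_2\le Cd^2n^{-1/2}j\log2j$. The sequence $w_jj\log2j$ is bounded, so (7), (8) and (9) yield

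$$
\|\{\mathcal L(p_A,H_A)-S_k(\ell)\}1_{\mathcal E}\|_2\le C^dh^{-1}n^{-1/2}.
$$

*Step 4: sampling error.* Normalize sums over the stratum by $|\mathcal B|$ times the size of the second half of the sample. Consider the empirical Gram matrix, and the empirical moments of the residuals from the population quadratic against the three regressors. Their entries have conditional variance at most $C^d/(n|\mathcal B|)$, and the residual moments have mean zero.

By Chebyshev's inequality, the smallest empirical eigenvalue is at least half its population value, except with probability $C^d/(n|\mathcal B|)$. When it is, the fitted slope differs from $\mathcal L(p_A,H_A)$ by at most $C^dh^{-1}$ times the norm of the residual moments, and truncation cannot increase its distance from $S_k(\ell)$. Otherwise the error is at most $2C_0$. Combining this with Step 3 and $|\mathcal B|\le2^d$ proves the lemma. □

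To control the bias, define

$$
e_i(q)=\sum_{|u|=i}\prod_{j\in u}(w_j\eta_j)^q,\qquad \Xi_m=(CB)^m(m!)^\nu e_m(1).
$$

**LEMMA 3.** *For $\ell_k\ge1$ we have $|D_k(\ell)|\le C^{|u|+1}\beta_k(\ell)$. For finite $m\ge1$,*

$$
\Big|\theta_k-\sum_{\ell_k\ge1,\ |u|<m}D_k(\ell)\Big|\le w_k\Xi_m .
$$

*Proof.* The quantity $P_{j,l}f-f(0)$ is the integral of $f'$ against a signed measure of total variation at most $C2^{-l}\eta_j$. By Taylor's formula, for $l\ge1$, $Q_lf-f'(0)$ is the integral of $f'''$ against a signed measure of total variation at most $C4^{-l}$. Now

$$
D_k(\ell)=(Q_{\ell_k}-Q_{\ell_k-1})\prod_{j\in u}(P_{j,\ell_j}-P_{j,\ell_j-1})\prod_{j\notin u\cup\{k\}}P_{j,0}\,F,
$$

so Fubini's theorem and (1) give the first assertion.

Let $O_j$ set $z_j$ to zero, and put $\bar P_j=O_j-P_{j,0}$. For fixed $u$, the sum of $D_k(\ell)$ over all levels is $\prod_{j\in u}\bar P_j\prod_{j\notin u\cup\{k\}}P_{j,0}$ applied to $O_k\partial_kF$. With all indices in $\{1,\dots,n'\}\setminus\{k\}$, expand the product of the $O_j=P_{j,0}+\bar P_j$, stopping at the $m$th factor $\bar P_j$:

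$$
\prod_jO_j=\sum_{|u|<m}\prod_{j\in u}\bar P_j\prod_{j\notin u}P_{j,0}
+\sum_{|u|=m}\prod_{j\in u}\bar P_j\prod_{j\notin u,\ j<\max u}P_{j,0}\prod_{j>\max u}O_j .
$$

Apply this to $\prod_{j>n'}P_{j,0}\,O_k\partial_kF$, with $n'>k$. By (1), the second sum is at most $w_k\Xi_m$ in absolute value. As $n'\to\infty$, the left side tends to $\theta_k$ by continuity and bounded convergence, and the first sum converges absolutely. □

### A3. Proof of Theorem 1

*A general upper bound.* Suppose that, for $K=C_1n^{1/(2\rho)}$ with a constant $C_1\ge1$, the set $\Lambda_k$ is empty when $k>K$, and that Lemma 2 applies to all smoothers used in (3). We verify this below. Since $\prod_{j\le N}\eta_j\ge e^{-\rho N}$, Lemma 2 gives

$$
\|\{\hat D_k(\ell)-D_k(\ell)\}1_{\mathcal E}\|_2\le C^{N+|u|+1}\sigma_k(\ell)\qquad(\ell\in\Lambda_k).
$$

With Lemma 3, it follows that

$$
\|(\hat\theta_k-\theta_k)1_{\mathcal E}\|_2\le\sum_{\ell_k\ge1,\ |u|<m}C^{N+|u|+1}\min\{\beta_k(\ell),\sigma_k(\ell)\}+w_k\Xi_m .
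$$

If $6b\ge4a+7$, take $q=3/7$; in this case $\rho>7/3$. Otherwise choose

$$
\max(3/7,\,1/\rho)<q<(a+1)/(2\rho),
$$

which is possible because $a>1$. In both cases $3/7\le q<1$ and $\rho q>1$. For positive $\beta,\sigma$,

$$
\sum_{l\ge1}\min(\beta4^{-l},\sigma2^{3l/2})\le C\min(\beta,\beta^{3/7}\sigma^{4/7})\le C\beta^q\sigma^{1-q}.
$$

We use this to sum over $\ell_k$. The sums over $\ell_j$, $j\in u$, are then geometric, and converge because $q>1/3$. Hence

$$
\|(\hat\theta_k-\theta_k)1_{\mathcal E}\|_2\le C^{N+1}\Sigma\,w_k^qn^{-(1-q)/2}+w_k\Xi_m,\qquad
\Sigma=\sum_{i<m}C^i\{B^i(i!)^\nu\}^qe_i(q). \tag{10}
$$

Before projection, the error of (3) is

$$
\sum_{k\le K}k^{a/2}(\hat\theta_k-\theta_k)\hat\phi_k+\sum_{k\le K}k^{a/2}\theta_k(\hat\phi_k-\phi_k)-\sum_{k>K}k^{a/2}\theta_k\phi_k .
$$

In bounding these three terms, constants may depend on $C_1$. The choice of $q$ gives $n^{-(1-q)}\sum_{k\le K}k^{a-2\rho q}\le Cr_n$. By (10), the first term has mean square at most $C^{N+1}\Sigma^2r_n+C\Xi_m^2$ on $\mathcal E$. The last term has squared norm at most $CK^{1-2b}\le Cr_n$.

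For the middle term, Lemma 1 bounds the $L^2$ norm of its $l$th coordinate on $\mathcal E$ by

$$
Cn^{-1/2}\Big\{l^{1-b}1(l\le K)+\sum_{k\le K,\ k\ne l}k^{-b}\pi_{kl}\Big\}.
$$

Apply the Cauchy–Schwarz inequality with weights $\min(|k-l|,k)$, whose reciprocals sum over $k\le K$ to at most $C\log n$. Summing over $l$ and using (6), the mean square of the middle term is at most

$$
Cn^{-1}(\log n)^2\sum_{k\le K}k^{2-2b}\le Cn^{-1}(\log n)^3(1+K^{3-2b})=o(r_n),
$$

since $K^2(\log n)^3/n\to0$. Projection cannot increase the error, and it bounds the loss on $\mathcal E^c$ by a constant. Consequently

$$
E\|\hat\gamma-\gamma\|^2\le C^{N+1}\Sigma^2r_n+C\Xi_m^2 . \tag{11}
$$

*Upper bound in (i).* Here $N=0$. For $\rho q>1$ and any $t>0$,

$$
e_i(q)\le t^{-i}\prod_j(1+tj^{-\rho q})\le t^{-i}\exp\{Ct^{1/(\rho q)}\}.
$$

The choice $t=i^{\rho q}$ gives

$$
e_i(q)\le C^i(i!)^{-\rho q}. \tag{12}
$$

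Thus, if $\nu<\rho$, or if $\nu=\rho$ and $B_0$ is small, $\Sigma$ is finite for $m=\infty$ and $\Xi_m\to0$. In particular $\theta_k$ is the absolutely convergent sum of all the $D_k(\ell)$, and (10) holds with $\Xi_\infty=0$.

If $\ell\in\Lambda_k$ and $|u|=i$, then

$$
n^{-1/2}\le\beta_k(\ell)\le B^i(i!)^{\nu-\rho}\{\max(u\cup\{k\})\}^{-\rho}.
$$

So all indices are at most $C_1n^{1/(2\rho)}\le J$, with $C_1$ depending on $\nu$ and $B$. Also $i+1\le c_0\log n$, after decreasing $B_0$ if necessary. Lemma 2 therefore applies, and (11) gives the rate $r_n$.

*Upper bounds in (ii) and (iii).* Use (4) with $c_2\le\min(1,B_0)$, so that $1\le m\le N$ for large $n$. Now $w_j\eta_j=(j\vee N)^{-\rho}$, whence $e_i(q)\le(CN^{1-\rho q})^i/i!$, and the same holds with $q=1$. For small $c_2$,

$$
\Xi_m\le(CBm^{\nu-1}N^{1-\rho})^m\le(Cc_2)^m\le e^{-m}.
$$

For $i\le m$ we have $Bi^\nu\le N^\rho$, so $B^i(i!)^\nu\le N^{\rho i}$. This gives

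$$
\Sigma\le\sum_i(CN)^i/i!=e^{CN}.
$$

It also shows that $\ell\in\Lambda_k$ requires $k\le n^{1/(2\rho)}$ and $j\le Nn^{1/(2\rho)}\le J$ for $j\in u$. Further $d\le2N$, so Lemma 2 applies when $c_1\le c_0/2$. For sufficiently small $c_1$, (11) is at most $n^{-c}+Ce^{-2m}$, with constants that do not depend on $B$. This proves both upper bounds.

*Lower bound in (i).* Fix $P$. We use the fact that two laws with Kullback–Leibler divergence at most $C$ satisfy $\int\min(dP_0,dP_1)\ge e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6).

Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=0$, $\psi'(0)>0$ and $|\psi^{(r)}|\le1$ for $r\le3$. Put $h_k=\min\{1,(nw_k^2)^{-1/7}\}$ and

$$
F(z)=\sum_k\tau_kw_kh_k^3\psi(z_k/h_k),
$$

with independent uniform signs $\tau_k$. These functionals belong to $\mathcal F_0$. Changing one sign produces a divergence of at most $Cnw_k^2h_k^7\le C$. It changes the $k$th coordinate of $\gamma$ by $2\psi'(0)k^{-b}h_k^2$. Bounding the Bayes risk coordinate by coordinate gives the lower bound $c\sum_kk^{-2b}h_k^4\asymp r_n$.

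*Lower bounds in (ii) and (iii).* Constants may now depend on $\nu$, but not on $B$. On a disc of radius $ct$ about $t>0$, the real part of $\zeta^{-1/(\nu-1)}$ is at least $t^{-1/(\nu-1)}/2$. Cauchy's estimate, maximized over $t$, gives $\sup|g_\nu^{(i)}|\le C^i(i!)^\nu$.

Choose a smooth $\chi$ with $0\le\chi\le2$, $\chi(0)=1$ and $\chi'(0)\ne0$, with support so short that $E\chi(Z_j)\le1/4$ for all $j$. Let $N=\lceil32\log(2n)\rceil$, $\omega=c_3BN^{-\rho}$, and

$$
F(z)=\min(1,B^{-1})\;g_\nu\Big[\omega\sum_{j\le N}\{\chi(z_j)-\tfrac12\}\Big]. \tag{13}
$$

For large $n$ we have $\omega\le1$. The chain rule and $(i+3)!\le48\cdot2^ii!$ give

$$
|\partial_k^{\,r}\partial_uF|\le\min(1,B^{-1})(C\omega)^{|u|+1}(|u|!)^\nu .
$$

The left side vanishes unless all indices are at most $N$. Hence (1) holds when $c_3\le1/C$.

By Hoeffding's inequality,

$$
\mathrm{pr}\{F(Z)\ne0\}\le e^{-N/32}\le1/(2n).
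$$

With probability at least $1/2$, therefore, $F$ vanishes at all $n$ trajectories, and the data are the same as under the zero functional. The minimax risk is thus at least $\{\partial_1F(0)\}^2/8$. Since $g_\nu'(t)\ge g_\nu(t)$ for small $t>0$,

$$
|\partial_1F(0)|\ge c\min(1,B^{-1})\,\omega\,g_\nu(\omega N/2)\ge\exp\{-C(N^{\rho-1}/B)^{1/(\nu-1)}\}
$$

for large $n$. This completes the proof. □

### A4. Proofs of the remaining results

*Proof of Theorem 2.* Constants may depend on $k,\nu,B$. For the lower bounds, let $\chi_j=\chi-E\chi(Z_j)$, so that $\chi_j(0)\ge3/4$. Let $\mathcal J$ be the set of $j\ne k$ with $j\le cn^{1/(2\rho-1)}$, and put

$$
U=\sum_{j\in\mathcal J}w_j^{3/5},\qquad h_j=(nU)^{-1/7}w_j^{-1/5}.
$$

As $U\ge c(\max\mathcal J)^{1-3\rho/5}$, a small constant in the definition of $\mathcal J$ ensures $h_j\le1$. For small $c$, the functional

$$
F(z)=c\sum_{j\in\mathcal J}w_jh_j^3\,\psi(z_k/h_j)\,\chi_j(z_j)
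$$

satisfies (1). Its summands are orthogonal, so $EF(Z)^2\le C\sum w_j^2h_j^7=C/n$. On the other hand,

$$
\partial_kF(0)\ge c\sum w_jh_j^2=cn^{-2/7}U^{5/7}.
$$

Testing $F$ against zero gives the lower bound $cn^{-4/7}U^{10/7}$. Evaluating $U$ yields the three stated orders.

For the upper bound, let $\rho>5/3$, and use the true scores and $N=0$. Put

$$
\kappa_{j,l}=1\{Z_j\in I_j(l)\}/\mathrm{pr}\{Z_j\in I_j(l)\}.
$$

As the windows are nested, the increments $\kappa_{j,l}-\kappa_{j,l-1}$, $l\ge1$, are centered and orthogonal, with variances at most $C2^l$. Write $Q_lf=E\{f(Z_k)\omega_l(Z_k)\}$, where $\omega_0=0$ and $E\omega_l(Z_k)^2\le C8^l$.

For $\ell'=(\ell_j)_{j\ne k}$ with support $u$, set

$$
\beta'=B^{|u|}(|u|!)^\nu\prod_{j\in u}w_j2^{-\ell_j},\qquad s'=\prod_{j\in u}2^{\ell_j}.
$$

Let $l(\ell')$ be the largest $l\ge1$ with $2^{5l}\le n^{5/7}\beta'/s'$, or zero if there is none. Estimate $\theta_k$ by the sample mean of $YW$, where $W$ is the finite sum

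$$
W=\sum_{\ell'}\omega_{l(\ell')}(Z_k)\prod_{j\in u}(\kappa_{j,\ell_j}-\kappa_{j,\ell_j-1}).
$$

The series $\sum_{\ell'}C^{|u|}\beta'^{3/5}s'^{2/5}$ converges, by (12) with $q=3/5$. Lemma 3 therefore bounds the bias by

$$
\sum_{\ell'}C^{|u|+1}\beta'4^{-l(\ell')}\le Cn^{-2/7},
$$

and orthogonality gives

$$
EW^2\le\sum_{\ell':\,l(\ell')\ge1}C^{|u|+1}s'8^{l(\ell')}\le Cn^{3/7}.
$$

Finally, $W$ is a function of the variables $Z_j1(|Z_j|\le1/2)$ and $1(|Z_j|\le1/2)$. Given these, all $Z_j$ have bounded second moments, because $\mathrm{pr}(|Z_j|>1/2)\ge1/M$. By (5), $E(Y^2W^2)\le CEW^2$, so the variance is $O(n^{-4/7})$. □

*Proof of Theorem 3.* Constants may depend on $\nu,B$. Let $N=\lceil\log_2(4n)\rceil$ and $\delta=N^{-(\nu-\rho)/(\nu+1)}$, and let $m_j$ be a median of $Z_j$. Take a smooth $\chi_0$ with values in $[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. With independent uniform signs $\tau_s$, define

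$$
F(z)=A_n\sin(z_1)\sum_{s\in\{-1,1\}^N}\tau_s\prod_{j=2}^{N+1}\chi_0\{s_{j-1}(z_j-m_j)/\delta\}.
$$

The summands live on different orthants, so $|\partial_k^{\,r}\partial_uF|\le A_n(C/\delta)^{|u|+3}$. Since $t^i/(i!)^\nu\le\exp(\nu t^{1/\nu})$, condition (1) holds with

$$
A_n=\exp\{-C(N^\rho/\delta)^{1/\nu}\}=\exp\{-CN^{(\rho+1)/(\nu+1)}\}.
$$

Each orthant has probability $2^{-N}$. Given $X'$, its orthant contains no sample point with probability at least $3/4$, and its sign is then independent of the data. With probability at least $(1-C\delta)^N$, the scores $Z_2',\dots,Z_{N+1}'$ of $X'$ are all farther than $\delta$ from their medians, in which case $|\partial_1F(Z')|=A_n|\cos Z_1'|$. The Bayes risk is therefore at least $cA_n^2(1-C\delta)^N$. The result follows because $N\delta=N^{(\rho+1)/(\nu+1)}$. □

*Proof of Corollary 1.* In the coordinates $z$, write $\Omega=\Omega(x)+\sum_jf_j(z_j)$. Then

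$$
\partial_u(g\circ\Omega)=g^{(|u|)}(\Omega)\prod_{j\in u}f_j'.
$$

Differentiating up to three times in $z_k$ shows that $g\circ\Omega/C\in\mathcal F(\nu,2^\nu L)$, for a constant $C\ge1$ depending on $\nu$ and $L$. Theorem 1, applied to $Y/C$, gives the upper bounds. For $B=1$ and small $c_3$, both (13) and the zero functional have the form $g_\nu\circ\Omega$ with $\Omega\in\mathcal F_0$. This gives the lower bound. □
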